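\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{xcolor}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue!55!black,citecolor=blue!55!black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{result}{Result}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cA}{\mathcal A}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\braket}[2]{\langle #1\vert #2\rangle}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
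\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A contour integral rules out the Heisenberg limit\\ for Hamiltonian locality testing and certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Escudero Guti\'errez, Lee and Zur (2026): with forward evolution only, it takes time $\Omega(1/\eps^2)$ to tell the zero Hamiltonian from a suitable random diagonal Hamiltonian whose entries are independent, bounded, centered and of variance $\eps^2$. Their lower bounds for locality testing, certification and amplitude estimation follow, in the same model and for the same parameters.

The proof takes about a page. We write the average over one diagonal entry as an integral over $[-1,1]$ and move the path of integration to the lower half of the unit circle. There the entry damps the state, and the estimate we need follows because a squared distance is nonnegative. No purification, adversary operator, Efron--Stein inequality or Fourier transform is used.
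\end{abstract}

\tableofcontents

\section{Introduction}
A Hamiltonian tester lets a system evolve under an unknown Hamiltonian $H$, interleaves operations of its own, and decides whether $H$ has some property or is $\eps$-far from having it. Its cost is the total time spent evolving under $H$, and a cost of order $1/\eps$ is called the \emph{Heisenberg limit}. When time can only run forward, the known testers for locality~\cite{KL25} and for certification~\cite{ST25} cost $O(1/\eps^2)$. Escudero Guti\'errez, Lee and Zur~\cite{ELZ26} proved that this is optimal, and so did, independently, Allen, Caro, Chen, Gur and Lowe~\cite{ACCGL26}. Both works also extend to continuous time the theorem of Tang and Wright that amplitude estimation needs inverses~\cite{TW25}. Kale and Kallaugher have since derived lower bounds for several tolerant testing problems from~\cite{ELZ26}; see~\cite{KK26}.

The usual hybrid argument~\cite{BBBV97} does not see the direction of time, and gives only $\Omega(1/\eps)$. Each of the two known proofs develops a new technique to go further. This leads us to ask:

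\begin{quote}
\centering\emph{How little must be added to the hybrid argument to make it see the direction of time?}
\end{quote}

\noindent We show that it is enough to let one entry of $H$ be a complex number.

\subsection{Our results}
The lower bounds below are those of~\cite{ELZ26}; our contribution is the proof. Hamiltonians act on $n$ qubits and satisfy $\norm{H}_\op\leq1$, and distances are taken in the norm $\norm{H}_2=(2^{-n}\Tr[H^2])^{1/2}$.

\subsubsection{Three problems miss the Heisenberg limit}
The formal versions of the first statement are Corollaries~\ref{cor:locality}, \ref{cor:certification} and~\ref{cor:amplitude}.

\begin{result}\label{res:applications}
Let $n\geq7$. Forward evolution time $\Omega(\min\{1/\eps^2,2^{n/2}/\eps\})$ is necessary for testing $k$-locality when $k\leq n/8$ and $\eps<1/4$, for certification when $\eps<1/8$, and for amplitude estimation when $\eps<1/16$.
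\end{result}

\subsubsection{The main technical result}
All three bounds come from a single distinguishing problem. Let $H=\sum_{x\in\{0,1\}^n}h_x\proj{x}$, where the $h_x$ are independent and identically distributed with
\begin{equation}\label{eq:moments}
\abs{h_x}\leq1,\qquad \E[h_x]=0,\qquad \E[h_x^2]=\eps^2.
\end{equation}
Write $\psi_h(t_f)$ for the final state of an algorithm on this input.

\begin{result}\label{res:main}
For each $0<\eps<1/2$, an explicit distribution satisfies~\eqref{eq:moments} and has the following property. For every $n$ and every algorithm with total forward evolution time $T$,
\[
\E\norm{\psi_h(t_f)-\psi_0(t_f)}^2\leq220\,\eps^2T.
\]
In particular, telling $H$ from the zero Hamiltonian with constant advantage takes $T=\Omega(1/\eps^2)$.
\end{result}

This is \cite[Result~4]{ELZ26} with an explicit constant, and we prove it as Theorem~\ref{thm:main}. Our distribution is a point mass at zero plus a polynomial density. The formal statement \cite[Theorem~3.10]{ELZ26} concerns a different distribution, defined as a spectral measure. Nothing else depends on that choice, but Section~\ref{sec:original} shows that our method proves that statement too.

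\subsection{Technical overview}
Let $v_x(h)$ be the part of the state that is querying the entry $x$, viewed as a function of time. Its squared norm is the time spent on $x$, so these squared norms add up to at most $T$. Differentiating the overlap $\braket{\psi_0}{\psi_h}$ gives
\[
\tfrac12\,\E\norm{\psi_h(t_f)-\psi_0(t_f)}^2\leq\sum_x\norm{v_x(0)}\,\norm{\E[h_xv_x(h)]}.
\]
Moving the last norm inside the expectation yields $O(\eps T)$, which is the Heisenberg limit. To reach $O(\eps^2T)$ for a general algorithm, we would like to bound $\norm{\E[h_xv_x(h)]}$ by $O(\eps^2)\,\E\norm{v_x(h)}$. Our entries are nonzero with probability $O(\eps^2)$, but this alone is not enough: the algorithm may query $x$ much more heavily in the rare event that $h_x\neq0$.

Now fix the other entries and give $h_x$ a complex value $z$. The state is an entire function of $z$, so the average over $[-1,1]$ can be computed along the lower unit semicircle. There $e^{-\ii zt}$ decays for $t>0$, so amplitude cannot build up on $x$. Quantitatively, $\norm{v_x}$ at the point $z$ is at most $O(1/\abs{\Im z})$ times its value at \emph{any} point of $[-1,1]$. We put a factor $1-z^2$ in the density. Its modulus on the circle is $2\abs{\Im z}$, which cancels the denominator and finishes the proof.

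\paragraph{Earlier proofs.}
The proof in~\cite{ELZ26} purifies each entry into an infinite-dimensional register and corrects the overlap by an adversary operator. That operator is built from two Fourier-analytic estimates, and it is controlled through a variational formula and a commutator inequality. We work with the uncorrected overlap, and Lemmas~\ref{lem:damping} and~\ref{lem:average} replace all of these steps.

The proof in~\cite[Section~1.2.2]{ACCGL26} applies a vector-valued Efron--Stein inequality, expands each resulting term as a sum over paths, dominates a positive-definite kernel by the kernel $\min(s,t)$ using the Fourier transform, and then bounds the resulting quadratic form. We need none of these four steps. Moreover, \cite[Theorem~2.2]{ACCGL26} is stated for block ensembles with a constant expected number of nonzero blocks. This suffices for the applications, whereas Result~\ref{res:main} allows any number of independent entries. That work also treats other Schatten norms and search with coherent errors, which we do not discuss.

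For discrete queries, Tang and Wright use compressed oracles~\cite{TW25}. Wang, Carolan and Childs~\cite{WCC26} give a hybrid argument that rests on the hardness of inverting an in-place permutation. It reaches $\Omega(1/\eps^2)$ in dimension $\Omega(\eps^{-8})$, and it is not a bound on evolution time.

\paragraph{Borrowed ideas.}
We take from~\cite{ELZ26} the access model, the overlap as a measure of progress, and the plan of the reductions in Section~\ref{sec:applications}. Entries that are usually zero and otherwise spread over an interval, analyzed one at a time, appear in~\cite{ACCGL26}. The numbers $\norm{v_x(h)}^2$ are the query magnitudes of~\cite{BBBV97}. Lemma~\ref{lem:damping} is related to the proofs that a faulty oracle destroys Grover's speedup~\cite{RS08,Tem14}, although our oracle is noiseless and the damping exists only in the analysis. Finally, averaging over a random potential by moving it into the complex plane is a classical device for random Schr\"odinger operators, as in the Lloyd model~\cite{Llo69} and in spectral averaging~\cite{CH94}. Lemma~\ref{lem:damping} is a time-dependent analogue of the resolvent bound used in the latter.

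\subsection{Future directions}
We use a density that continues analytically and vanishes at the ends of its support. Some assumption beyond~\eqref{eq:moments} is necessary, since uniform entries in $\{-\eps,\eps\}$ are detectable in time $O(1/\eps)$~\cite{ELZ26}. Can one characterize the distributions for which Result~\ref{res:main} holds, up to the constant?

\section{Preliminaries}
\subsection{Notation}
The index $x$ ranges over $\{0,1\}^n$. For a vector $h=(h_x)_x$ and $z\in\C$, we write $h^{x\to z}$ for $h$ with its $x$th entry replaced by $z$. Inner products are linear in the second argument. We often omit kets, and we omit the time variable when it is clear. Differential equations hold almost everywhere, and their solutions are absolutely continuous.

\subsection{The access model}\label{sec:model}
We use the continuous-time model of~\cite[Section~2.3.1]{ELZ26}.

\begin{tcolorbox}[title=Algorithms with forward access to a diagonal Hamiltonian,colback=white,colframe=black]
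An algorithm has a finite-dimensional Hilbert space $\cA$, a unit vector $\ket0\in\cA$, a final time $t_f$, and the following measurable functions on $[0,t_f]$, none of which depends on the input:
\begin{enumerate}
\item a Hermitian \emph{driver} $K(t)$ with $\int_0^{t_f}\norm{K(t)}_\op\dd t<\infty$;
\item an integrable \emph{query intensity} $\lambda(t)\geq0$;
\item orthogonal projections $P_x(t)$ with $P_x(t)P_y(t)=0$ for $x\neq y$.
\end{enumerate}
On input $H=\sum_xh_x\proj x$, its state $\psi_h(t)$, also written $\psi_H(t)$, obeys
\begin{equation}\label{eq:evolution}
\ii\dot\psi_h=A_h\psi_h,\qquad\psi_h(0)=\ket0,\qquad A_h(t):=K(t)+\lambda(t)\sum_xh_xP_x(t).
\end{equation}
The output is obtained by measuring $\psi_h(t_f)$. The \emph{total evolution time} is $T:=\int_0^{t_f}\lambda(t)\dd t$.
\end{tcolorbox}

A query to $e^{-\ii tH}$ is an interval of length $t$ with $K=0$, $\lambda=1$ and $P_x=I\otimes\proj x$. A known unitary is an interval with $\lambda=0$. For an adaptive protocol with finitely many queries, round all durations down to multiples of a small step, defer the measurements, and take $P_x(t)=C(t)\otimes\proj x$, where $C(t)$ selects the branches that are still running. The error is arbitrarily small and the worst-case evolution time does not grow.

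\paragraph{Complex inputs.}
Equation~\eqref{eq:evolution} also makes sense for complex $h$, and it is solved by the Dyson series
\[
\psi_h(t)=\sum_{m\geq0}(-\ii)^m\int_{0<t_m<\dots<t_1<t}A_h(t_1)\cdots A_h(t_m)\ket0\dd t_1\cdots\dd t_m.
\]
The $m$th term is a polynomial in $h$ of norm at most $\bigl(\int_0^{t_f}\norm K_\op\dd t+T\max_x\abs{h_x}\bigr)^m/m!$. Hence the series converges uniformly in $t$ and locally uniformly in $h$, and $\psi_h$ is an entire function of each entry. For real $h$, the vector $\psi_h(t)$ has norm one.

\paragraph{Query vectors.}
Because $\lambda\geq0$, we can form the Hilbert space of functions $[0,t_f]\to\cA$ with inner product and norm
\[
\langle u,v\rangle_\lambda:=\int_0^{t_f}\braket{u(t)}{v(t)}\,\lambda(t)\dd t,\qquad\norm u_\lambda^2:=\langle u,u\rangle_\lambda.
\]
The \emph{query vector} $v_x(h)$ is the element $t\mapsto P_x(t)\psi_h(t)$ of this space. It too is entire in each entry of $h$. For real $h$, the orthogonality of the projections gives
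\begin{equation}\label{eq:budget}
\sum_x\norm{v_x(h)}_\lambda^2\leq T.
\end{equation}

\section{A random Hamiltonian is hard to tell from zero}
We prove Result~\ref{res:main} in Sections~\ref{sec:distribution} to~\ref{sec:together}. After defining the distribution, we bound the query vector at a complex entry, deduce a bound on its average, and sum over the entries.

\subsection{The hard distribution}\label{sec:distribution}
\begin{definition}\label{def:mu}
For $0<\eps<1/2$, let $\mu_\eps$ have the density $\frac{35}{4}\eps^2s^2(1-s^2)$ on $[-1,1]$, together with a point mass $1-\frac73\eps^2$ at zero.
\end{definition}
Since $\int_{-1}^1s^2(1-s^2)\dd s=\frac4{15}$, this is a probability distribution. It is symmetric, and $\int_{-1}^1s^4(1-s^2)\dd s=\frac4{35}$, so it satisfies~\eqref{eq:moments}.

\subsection{Amplitude cannot build up on a damped entry}
\begin{lemma}[Damping]\label{lem:damping}
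For every real $h$, every $x$, and every $z$ with $\Im z\leq0$,
\[
\abs{\Im z}\,\norm{v_x(h^{x\to z})-v_x(h)}_\lambda\leq\abs{z-h_x}\,\norm{v_x(h)}_\lambda.
\]
\end{lemma}
\begin{proof}
Put $g=h^{x\to z}$, $\Delta=\psi_g-\psi_h$ and $u=P_x\Delta=v_x(g)-v_x(h)$. By~\eqref{eq:evolution},
\[
\ii\dot\Delta=A_g\Delta+\lambda(z-h_x)P_x\psi_h,\qquad\Delta(0)=0.
\]
Every term of $A_g$ other than $\lambda zP_x$ is Hermitian, so
\[
\frac12\frac{\dd}{\dd t}\norm\Delta^2=\Im\braket{\Delta}{\ii\dot\Delta}
=-\lambda\abs{\Im z}\norm{P_x\Delta}^2+\lambda\Im\bigl((z-h_x)\braket{P_x\Delta}{P_x\psi_h}\bigr).
\]
We integrate over $[0,t_f]$ and apply Cauchy--Schwarz:
\[
0\leq\tfrac12\norm{\Delta(t_f)}^2\leq-\abs{\Im z}\norm u_\lambda^2+\abs{z-h_x}\norm u_\lambda\norm{v_x(h)}_\lambda.
\]
If $\norm u_\lambda=0$ there is nothing to prove, and otherwise we divide by it.
\end{proof}

\subsection{The average over one entry is small}
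\begin{lemma}[Averaging]\label{lem:average}
If the entries of $h$ are drawn independently from $\mu_\eps$, then for every $x$,
\[
\norm{\E[h_xv_x(h)]}_\lambda\leq35\pi\eps^2\,\E\norm{v_x(h)}_\lambda.
\]
\end{lemma}
\begin{proof}
Fix $h$ with entries in $[-1,1]$, and let $u(z)=v_x(h^{x\to z})-v_x(h)$. Let $\Gamma$ be the lower unit semicircle from $-1$ to $1$. As $\mu_\eps$ has mean zero and $u$ is entire, Cauchy's theorem gives
\begin{equation}\label{eq:contour}
\int s\,v_x(h^{x\to s})\dd\mu_\eps(s)=\frac{35\eps^2}4\int_{-1}^1s^3(1-s^2)u(s)\dd s=\frac{35\eps^2}4\int_\Gamma z^3(1-z^2)u(z)\dd z.
\end{equation}
On $\Gamma$ we have $\abs{z^3(1-z^2)}=\abs{\bar z-z}=2\abs{\Im z}$ and $\abs{z-h_x}\leq2$. By Lemma~\ref{lem:damping}, the last integrand therefore has norm at most $4\norm{v_x(h)}_\lambda$. Since $\Gamma$ has length $\pi$, the vector~\eqref{eq:contour} has norm at most $35\pi\eps^2\norm{v_x(h)}_\lambda$. By independence, its expectation over $h$ is $\E[h_xv_x(h)]$, and the triangle inequality completes the proof.
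\end{proof}

\subsection{Summing over the entries}\label{sec:together}
\begin{theorem}\label{thm:main}
Let $0<\eps<1/2$, and draw the entries of $h$ independently from $\mu_\eps$. Every algorithm with total evolution time $T$ satisfies
\[
\E\norm{\psi_h(t_f)-\psi_0(t_f)}^2\leq70\pi\eps^2T\leq220\,\eps^2T.
\]
If its acceptance probabilities on this ensemble and on the zero Hamiltonian differ by $\gamma$, then $T\geq\gamma^2/(220\eps^2)$.
\end{theorem}
\begin{proof}
By~\eqref{eq:evolution}, $\frac{\dd}{\dd t}\braket{\psi_0}{\psi_h}=-\ii\lambda\sum_xh_x\braket{P_x\psi_0}{P_x\psi_h}$. Integrating and taking expectations,
\begin{align*}
\tfrac12\,\E\norm{\psi_h(t_f)-\psi_0(t_f)}^2&=1-\Re\E\braket{\psi_0(t_f)}{\psi_h(t_f)}
=\Re\Bigl(\ii\sum_x\bigl\langle v_x(0),\E[h_xv_x(h)]\bigr\rangle_\lambda\Bigr)\\
&\leq35\pi\eps^2\,\E\sum_x\norm{v_x(0)}_\lambda\norm{v_x(h)}_\lambda\leq35\pi\eps^2T.
\end{align*}
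Both inequalities use Cauchy--Schwarz, the first with Lemma~\ref{lem:average} and the second with~\eqref{eq:budget}. For the last claim, the acceptance probabilities of two unit vectors differ by at most their distance. Hence $\gamma\leq\E\norm{\psi_h(t_f)-\psi_0(t_f)}\leq\sqrt{220\eps^2T}$.
\end{proof}

\begin{remark}[The role of the direction of time]
In Lemma~\ref{lem:damping}, the term $-\lambda\abs{\Im z}\norm{P_x\Delta}^2$ has a fixed sign because $\lambda\geq0$. If $\lambda$ could change sign, then every nonreal $z$ would amplify the state during part of the evolution, and neither half-plane would be available for the contour.
\end{remark}

\subsection{The method also covers the original distribution}\label{sec:original}
This subsection recovers the literal statement of \cite[Theorem~3.10]{ELZ26} and is not used elsewhere. We first recall the objects in that statement. Let
\[
\beta(z):=c\exp\Bigl(-\frac2{1-16z^2}\Bigr)=c\exp\Bigl(-\frac1{1-4z}-\frac1{1+4z}\Bigr),
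\]
where the absolute constant $c$ makes $\int_{-1/4}^{1/4}\beta=1$. Let $b\in L^2([-\frac12,\frac12])$ equal $\sqrt\beta$ on $(-\frac14,\frac14)$ and zero elsewhere, and let $M$ be multiplication by the variable. On $\C\oplus L^2([-\frac12,\frac12])$ define
\[
J(q\oplus r):=\eps\braket br\oplus(\eps qb+Mr).
\]
For $0<\eps<1/2$ this is a self-adjoint contraction, and $\nu_\eps$ is its spectral measure in the vector $\ket\perp=1\oplus0$. Take one copy of this space for each $x$, and set $\ket\Omega=\bigotimes_x\ket\perp$. The purified state $\Psi_F(t)$ starts at $\ket0\otimes\ket\Omega$ and solves~\eqref{eq:evolution} with each $h_x$ replaced by $J$ acting on copy $x$. It is compared with $\Psi_Z(t)=\psi_0(t)\otimes\ket\Omega$.

\begin{theorem}\label{thm:original}
Let $0<\eps<1/2$, and draw the entries of $h$ independently from $\nu_\eps$. Then
\[
\norm{\Psi_F(t_f)-\Psi_Z(t_f)}^2=\E\norm{\psi_h(t_f)-\psi_0(t_f)}^2\leq12c\,\eps^2T.
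\]
\end{theorem}
\begin{proof}
The copies of $J$ commute, and their joint moments in $\ket\Omega$ are those of $h$. Comparing Dyson series gives $(I\otimes\bra\Omega)\Psi_F=\E\psi_h$. Thus $\braket{\Psi_Z}{\Psi_F}=\E\braket{\psi_0}{\psi_h}$, which proves the equality. The proof of Theorem~\ref{thm:main} uses the distribution only through Lemma~\ref{lem:average}, so it remains to prove that lemma for $\nu_\eps$, with $6c$ in place of $35\pi$.

Write $J^k\ket\perp=m_k\oplus r_k$, so that $m_k$ is the $k$th moment of $\nu_\eps$. We have $r_0=0$, $r_{k+1}=\eps m_kb+Mr_k$ and $m_{k+1}=\eps\braket b{r_k}$. Therefore $m_{k+1}=\eps^2\sum_{j=0}^{k-1}m_j\bra bM^{k-1-j}\ket b$. This is the case $f(s)=s^k$ of the identity
\begin{equation}\label{eq:divided}
\int sf(s)\dd\nu_\eps(s)=\eps^2\int\left(\int_{-1/4}^{1/4}\beta(z)\,\frac{f(z)-f(s)}{z-s}\dd z\right)\dd\nu_\eps(s),
\end{equation}
which extends by Taylor expansion to entire vector-valued $f$. Fix the entries other than $h_x$ and take $f(z)=v_x(h^{x\to z})$. The difference quotient is entire in $z$. By Lemma~\ref{lem:damping}, its norm is at most $\norm{f(s)}_\lambda/\abs{\Im z}$ when $\Im z<0$.

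On the triangle with vertices $-\frac14$, $-\frac\ii4$, $\frac14$ we have $\abs{\arg(1\pm4z)}\leq\pi/4$, and so $\Re\frac1{1\pm4z}\geq\frac1{\sqrt2\abs{1\pm4z}}$. Thus $\beta$ is holomorphic inside the triangle and extends continuously to its boundary, with $\beta(\pm\frac14)=0$. By Cauchy's theorem we may move the inner integral in~\eqref{eq:divided} to the two lower sides. On each of them, one of the numbers $\abs{1\pm4z}$ equals $4\sqrt2\abs{\Im z}$, so
\[
\abs{\beta(z)}\leq c\,e^{-1/(8\abs{\Im z})}\leq8c\abs{\Im z}.
\]
Their total length is $1/\sqrt2$, so the inner integral has norm at most $6c\norm{f(s)}_\lambda$. Averaging over $s$ and over the other entries gives $\norm{\E[h_xv_x(h)]}_\lambda\leq6c\,\eps^2\,\E\norm{v_x(h)}_\lambda$.
\end{proof}

\section{Applications}\label{sec:applications}
For completeness, we derive Result~\ref{res:applications} from Theorem~\ref{thm:main}, along the lines of~\cite[Section~4]{ELZ26}. Throughout, $n\geq7$ and algorithms succeed with probability at least $2/3$. Any other constant above $1/2$ changes only the implied constants.

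A Hamiltonian is \emph{$k$-local} if it is a combination of Pauli strings of weight at most $k$. A diagonal Hamiltonian with entries $h_x$ contains only $Z$-strings, with coefficients $\widehat h(S)=2^{-n}\sum_xh_x(-1)^{\sum_{j\in S}x_j}$ for $S\subseteq\{1,\dots,n\}$. Pauli strings are orthonormal, so its squared distance from the $k$-local Hamiltonians is
\begin{equation}\label{eq:distance}
2^{-n}\sum_xh_x^2-\sum_{\abs S\leq k}\widehat h(S)^2.
\end{equation}

One ensemble serves for all three problems. Given $0<\delta<1/2$, set
\begin{equation}\label{eq:ensemble}
\alpha:=\max\bigl\{\delta,\sqrt{24/2^n}\bigr\}<\tfrac12,\qquad H:=\frac\delta\alpha\sum_xh_x\proj x,
\end{equation}
with the $h_x$ drawn independently from $\mu_\alpha$. Then $\norm H_\op\leq1$. Scaling the input by a positive number has the same effect as scaling $\lambda$, so Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:scaled}
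\E\norm{\psi_{\theta H}(t_f)-\psi_0(t_f)}^2\leq220\,\theta\alpha\delta T\qquad\text{for every }\theta>0.
\end{equation}
Each proof below takes $\delta=\Theta(\eps)$ and shows that $\alpha\delta T=\Omega(1)$, which means that
\begin{equation}\label{eq:goal}
T=\Omega\left(\min\left\{\frac1{\eps^2},\frac{2^{n/2}}\eps\right\}\right).
\end{equation}

\subsection{Locality testing misses the Heisenberg limit}
\begin{lemma}[The ensemble is often far from local]\label{lem:far}
Let $0\leq k\leq n/8$. With probability at least $1/3$, the Hamiltonian~\eqref{eq:ensemble} satisfies $\dist(H,k\text{-local})>\delta/2$.
\end{lemma}
\begin{proof}
The first term of~\eqref{eq:distance} has mean $\alpha^2$ and variance at most $\alpha^2/2^n$. By Chebyshev's inequality, it is at most $\alpha^2/2$ with probability at most $4/(2^n\alpha^2)\leq1/6$. Next, $\E[\widehat h(S)^2]=\alpha^2/2^n$ for every $S$, and
\[
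2^{-n}\sum_{j\leq k}\binom nj\leq2^{-n}\sum_{j=0}^n\binom nj7^{k-j}\leq\Bigl(\frac47\cdot7^{1/8}\Bigr)^n\leq0.73^7<\frac18.
\]
By Markov's inequality, the sum subtracted in~\eqref{eq:distance} is at least $\alpha^2/4$ with probability at most $1/2$. Outside these two events, \eqref{eq:distance} exceeds $\alpha^2/4$. Rescaling by $\delta/\alpha$ proves the lemma.
\end{proof}

\begin{corollary}\label{cor:locality}
Let $0<\eps<1/4$ and $k\leq n/8$. An algorithm that decides whether its input is $k$-local or at distance greater than $\eps$ from all $k$-local Hamiltonians satisfies~\eqref{eq:goal}.
\end{corollary}
\begin{proof}
Take $\delta=2\eps$. The zero Hamiltonian is $k$-local. In the event of Lemma~\ref{lem:far}, the acceptance probabilities on $H$ and on $0$ thus differ by at least $1/3$, and the final states are at distance at least $1/3$. By~\eqref{eq:scaled}, $1/27\leq220\alpha\delta T$.
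\end{proof}

\subsection{Certification misses the Heisenberg limit}
\begin{corollary}\label{cor:certification}
Let $0<\eps<1/8$. An algorithm that decides whether a traceless input is zero or at distance greater than $\eps$ from zero satisfies~\eqref{eq:goal}.
\end{corollary}
\begin{proof}
Take $\delta=4\eps$, $\tau=2^{-n}\Tr H$ and $\widetilde H=(H-\tau I)/2$. Then $\widetilde H$ is traceless, $\lVert\widetilde H\rVert_\op\leq1$, and $\lVert\widetilde H\rVert_2=\frac12\dist(H,0\text{-local})$. By Lemma~\ref{lem:far}, this exceeds $\eps$ with probability at least $1/3$. On the inputs $\widetilde H$ and $H/2$, the Hermitian generators in~\eqref{eq:evolution} differ in norm by at most $\lambda\abs\tau/2$, so the final states differ by at most $T\abs\tau/2$. Also, $\E[\tau^2]=\delta^2/2^n\leq\alpha^2\delta^2$. Hence~\eqref{eq:scaled} with $\theta=1/2$ gives
\[
\tfrac1{27}\leq\E\norm{\psi_{\widetilde H}(t_f)-\psi_0(t_f)}^2\leq2\,\E\norm{\psi_{H/2}(t_f)-\psi_0(t_f)}^2+\tfrac12T^2\,\E[\tau^2]\leq220\alpha\delta T+\tfrac12(\alpha\delta T)^2.\qedhere
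\]
\end{proof}

\subsection{Amplitude estimation needs inverses}
\begin{corollary}\label{cor:amplitude}
Let $0<\eps<1/16$. There are a state $\ket\phi$ and a projection $\Pi$ such that any algorithm estimating $a(H):=\norm{\Pi e^{-\ii H}\ket\phi}$ to additive error $\eps$ satisfies~\eqref{eq:goal}.
\end{corollary}
\begin{proof}
Take $\delta=8\eps$, $\ket\phi=2^{-n/2}\sum_x\ket x$ and $\Pi=I-\proj\phi$. Let $H_x$ denote the diagonal entries of $H$. Since $1-\cos s\geq s^2/3$ for $\abs s\leq2$,
\[
a(H)^2=4^{-n}\sum_{x,y}\bigl(1-\cos(H_x-H_y)\bigr)\geq\frac{4^{-n}}3\sum_{x,y}(H_x-H_y)^2=\frac23\dist(H,0\text{-local})^2.
\]
By Lemma~\ref{lem:far}, $a(H)>2\eps$ with probability at least $1/3$, whereas $a(0)=0$. The estimate exceeds $\eps$ with probability at least $2/3$ on each such $H$, and with probability at most $1/3$ on $0$. As in Corollary~\ref{cor:locality}, $1/27\leq220\alpha\delta T$.
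\end{proof}

\paragraph{AI statement.} This note, including its proofs, was written by an AI model.

\end{document}
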